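# Small Labels Decide When Every Interpolating Network Generalizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Emschwiller, Gamarnik, Kızıldağ and Zadik showed that, given enough samples, every student network interpolating a teacher generalizes, whatever its width. For depth $L$ and a polynomial activation of degree $k$, their sample size is of order $d^\kappa$, where $\kappa=k^L$. For shallow networks with a homogeneous activation and non-negative output weights, it is exponential in the dimension $d$.

We determine how far these bounds can be lowered when $\kappa>2$ and all weights beyond the first layer are non-negative. The input distributions covered include the uniform and the Gaussian. For activations such as $|t|^k$ and *every* teacher $f$, the critical sample size is, up to constant factors, the solution $N$ of
$$N\cdot\mathbb P\big(f(X)\le N d^{-\kappa/2}\,\mathbb Ef(X)\big)=d .$$
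Below it, we construct an interpolating student that is almost zero on fresh data. Above it, all interpolating students generalize. The worst teachers need $\Theta(d^{\kappa/2})$ samples. A teacher depending on $m$ directions needs
$$\Theta\Big(d^{\frac{\kappa(m+2)}{2(\kappa+m)}}\Big)$$
samples, and this also holds for powers of the ReLU. For even monomial activations, this many samples force every interpolating student to equal the teacher. For example, one quartic neuron is identified from $\Theta(d^{6/5})$ samples.

## 1 Introduction

Emschwiller, Gamarnik, Kızıldağ and Zadik [1] proposed an explanation of overparametrization that does not involve the training algorithm: past a sample size independent of the width, no bad interpolant remains. Two of their generalization theorems need no bound on the student's weights.

- For polynomial activations of degree $k$ and depth $L$, every interpolating student equals the teacher once $N\ge\binom{d+k^L}{d}$ [1, Theorem 3.3(b)].
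- For shallow networks with a homogeneous activation and non-negative output weights, interpolation bounds the student's norm and thereby forces generalization [1, Theorems 3.5 and 3.7]. This requires $N>\exp(3d\log d)$.

Under the sign constraint one might expect that about $d$ samples suffice. The norm bound does hold at that size (Lemma 4.2 below), and so does recovery of one quadratic neuron [4, 5]. When $\kappa=k^L>2$ the truth is different. The sample complexity is set by how often the teacher outputs a very small label.

#### Summary of results

We attach to each teacher $f$ a number $N_f$, essentially the solution of the equation in the abstract. Theorems 3.1 and 3.2 show that order $N_f$ samples are necessary and sufficient for all interpolating students to generalize. The constants do not depend on the teacher or on either width, and no logarithmic factor is lost. For powers of the ReLU, the lower bound covers even teachers and teachers of fixed rank (Theorem 3.4).

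A teacher of rank $m$, that is, one depending on $m$ directions, has $N_f\asymp d^{\gamma_m}$, where
$$\gamma_m=\frac{\kappa(m+2)}{2(\kappa+m)}.$$
For polynomial networks the transition is abrupt (Theorem 3.5). With $c\,d^{\gamma_m}$ samples some interpolant is nearly useless, and with $C\,d^{\gamma_m}$ samples the teacher is the only interpolant. The table gives the thresholds for $\kappa=4$, which covers one quartic hidden layer or two quadratic ones.

| Teacher | rank 1 | rank 2 | rank 4 | worst case | bound in [1] |
|---|---|---|---|---|---|
| Samples | $d^{6/5}$ | $d^{4/3}$ | $d^{3/2}$ | $d^2$ | $d^4$ |

#### Proof techniques: memorization and small labels

A unit neuron pointing at a sample outputs about $d^{\kappa/2}$ there and about $1$ elsewhere. Memorizing $N$ labels, with one neuron for each, therefore adds about $Nd^{-\kappa/2}$ to the output at every point. Non-negative weights cannot cancel this excess, so samples with smaller labels obstruct memorization.

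If there are fewer than $d/2$ such samples, we make the neurons orthogonal to them. If there are many more than $d$, they confine the student's first layer near a subspace of dimension $O(\log d)$, where memorization is impossible. For exact identification we expand the student around the teacher's subspace and compare the remainder on the small-label samples with the remainder on all samples.

#### Prior literature on interpolation under sign constraints

Gamarnik, Kızıldağ and Zadik [2] obtained norm bounds for non-negative ReLU and step networks from $O(d\log d)$ samples, treated sigmoid networks, and deduced generalization. Lemma 4.2 uses their idea, combined with the small-ball method [9]. We apply it to a sample conditioned on small labels.

For shallow networks with activation $t^k$, Kızıldağ [3] showed that unrestricted signed students need $\binom{d+k-1}{k}$ samples, while $O(md)$ suffice if both networks have width at most $m$. For $\kappa=2$, the sign constraint is positive semidefiniteness, which by itself gives recovery from $O(md)$ samples [4–6].

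Memorization with one neuron per sample appears in Bubeck, Li and Nagaraj [7] and in Ardeshir, Hsu and Sanford [8]. The scale $d^{\kappa/2}$ is familiar from the uniform estimation of $\kappa$-th moments [10]. The volume argument in Section 4.4 follows Gluskin [11]. To our knowledge, the formula for the threshold and the exponents $\gamma_m$ have not appeared in the literature.

#### Notation

We write $|v|$ for the Euclidean norm, $\Pi_E$ for orthogonal projection onto $E$, $t_\pm=\max(\pm t,0)$, and $\widehat{\mathbb E}$ for the average over the $N$ samples. The positive constants $c,C$ may change from line to line. They depend only on the coordinate distribution, the activation and the depth, and, in statements about rank $m$, on the fixed network $f_0$ of Definition 2.3. The symbol $\asymp$ means equality up to such constants. "W.h.p." means with probability tending to one as $d\to\infty$.

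#### Paper organization

Section 2 defines the model, Section 3 states the results, and Section 4 proves them.

## 2 Model and Preliminaries

**Model.** Fix a real $k>1$ and a depth $L\ge1$ with $\kappa=k^L>2$. Up to scaling and reflection, a non-negative activation that is positively homogeneous of degree $k$ has the form
$$\sigma(t)=t_+^k+\beta\,t_-^k,\qquad 0\le\beta\le1 .$$
A *network* is a function
$$g(x)=a^T\sigma\big(W_L\,\sigma(\cdots\sigma(W_1x)\cdots)\big)$$
in which $a,W_2,\dots,W_L$ have non-negative entries. The matrix $W_1$, the widths and the sizes of the weights are unrestricted.

By homogeneity, we can duplicate shared neurons and move all weights into the first layer. The networks then form the class $\mathcal N_L$, where $\mathcal N_1$ consists of finite sums of functions $\sigma(\langle v,x\rangle)$, and $\mathcal N_{p+1}$ consists of finite sums of functions $h^k$ with $h\in\mathcal N_p$.

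Put $\varphi=\sigma^{1/k}$, which is convex and 1-Lipschitz. A network with first-layer vectors $v_l$ can be written as
$$g(x)=\big\|\big(\varphi(\langle v_l,x\rangle)\big)_l\big\|_g^{\kappa},$$
where $\|\cdot\|_g$ is obtained by nesting the norms $\ell_k,\ell_{k^2},\dots,\ell_\kappa$. The *mass* of this representation is
$$M(g)=\|(|v_l|)_l\|_g^\kappa .$$
For $L=1$ it equals $\|a\|_1$ when the rows of $W_1$ are unit vectors.

Put $\psi=\varphi^\kappa$. At every depth, $\sum_{i\le N}a_i\psi(\langle v_i,x\rangle)$ with $a_i\ge0$ is a network of width $N$ and mass $\sum_i a_i|v_i|^\kappa$.

**Assumption 2.1.** The following hold throughout.

- The inputs $X_1,\dots,X_N$ are independent copies of $X\in\mathbb R^d$. The coordinates of $X$ are i.i.d., with a fixed symmetric, log-concave, subgaussian law of variance one.
- The labels are $Y_i=f(X_i)$ for a teacher $f\in\mathcal N_L$, scaled so that $\mathbb Ef(X)=1$.

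After rescaling, this includes the uniform distribution on $[-1,1]^d$. An *interpolating student* is any $g\in\mathcal N_L$ with $g(X_i)=Y_i$ for all $i$. Its generalization error is $\mathcal L(g)=\mathbb E(g(X)-f(X))^2$.

**The critical sample size.** Let $F(x)=f(x)+f(-x)$. Then $F^{1/\kappa}$ is a non-zero seminorm, so $t\mapsto\mathbb P(F(X)\le t)$ is continuous and positive for $t>0$. If $\beta>0$ or $f$ is even, then $f\asymp F$ pointwise.

**Definition 2.2.** The number $N_f$ is the unique positive solution of
$$N_f\cdot\mathbb P\big(F(X)\le N_f\,d^{-\kappa/2}\big)=d .$$

Since $\mathbb P(F\le4)\ge1/2$ by Markov's inequality, we have $d\le N_f\le4d^{\kappa/2}$.

**Definition 2.3.** A teacher has *rank $m$* if it is proportional to $f_0(Ux)$. Here $U\in\mathbb R^{m\times d}$ has orthonormal rows, and $f_0$ is a fixed network on $\mathbb R^m$ whose vectors $v_l$ span $\mathbb R^m$.

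## 3 Main Results

### 3.1 The Critical Sample Size of a Teacher

**Theorem 3.1.** Suppose that $\beta>0$ or that $f$ is even. If $d\le N\le cN_f$, then w.h.p. there is an interpolating student $g$ of width $N$ with
$$\big(\mathbb E\,g(X)^2\big)^{1/2}\le C\,N/N_f\qquad\text{and}\qquad \mathcal L(g)\ge\tfrac12\,\mathbb Ef(X)^2 .$$

For $N=o(N_f)$, this student has asymptotically the same error as the zero predictor. The next theorem shows that the construction is optimal.

**Theorem 3.2.** Let $\beta\in[0,1]$. If $N\ge CN_f$, then w.h.p. all interpolating students, of all widths, simultaneously satisfy
$$\mathcal L(g)\le C\,(N_f/N)^{1/(3\kappa)} .$$

**Proposition 3.3.**

(a) Every teacher has $N_f\ge c\,d^{\gamma_1}$, where $\gamma_1=3\kappa/(2\kappa+2)>1$.

(b) A teacher of rank $m$ has $N_f\asymp d^{\gamma_m}$.

(c) The even teacher proportional to $\sum_{j\le d}(\psi(x_j)+\psi(-x_j))$ has $N_f\asymp d^{\kappa/2}$.

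For $L=1$ and output weights $1/(2d)$, the teacher in (c) meets the norm assumptions of [1]. So for uniform inputs, $\kappa>2$ and a fixed small error, the sample size in [1, Theorem 3.7] can be lowered to order $d^{\kappa/2}$ and no further.

Part (c) also shows that the doubly exponential dependence on depth in [1, Theorem 3.3] is unavoidable, even with non-negative weights and constant error. For a teacher of fixed rank, in contrast, the exponent $\gamma_m$ stays below $1+m/2$ at every depth.

### 3.2 Teachers of Fixed Rank

#### Powers of the ReLU

When $\beta=0$, a constant fraction of the labels can vanish, and the construction behind Theorem 3.1 fails. A different one reaches the same threshold.

**Theorem 3.4.** For a teacher of rank $m$, the conclusion of Theorem 3.1 also holds when $\beta=0$.

#### Polynomial networks

**Theorem 3.5.** Let $\sigma(t)=t^k$ with $k$ even, and let $f$ have rank $m$. If $N\ge C\,d^{\gamma_m}$, then w.h.p. every interpolating student equals $f$ on all of $\mathbb R^d$.

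By Theorem 3.1, this sample size is optimal up to the constant.

**Remark 3.6.** The sign constraint regularizes more strongly than the norm does. Let $L=1$ and $d\le N\le c\,d^{\kappa/2}$, and put $G_{ji}=\sigma(\langle X_i,X_j\rangle/|X_i|)$. By (A1) below and a fourth-moment bound, w.h.p. the diagonal entries are at least $(d/2)^{\kappa/2}$ and every off-diagonal column sum is at most $CN$. Hence $Ga=Y$ has a signed solution with $\|a\|_1\le CNd^{-\kappa/2}$. The signed interpolant of least norm is therefore close to zero in $L^2$. For one quartic neuron, it needs $\Omega(d^2)$ samples, while an arbitrary non-negative interpolant is exact after $O(d^{6/5})$.

**Remark 3.7.** Some centering of the inputs is necessary. Suppose $\beta=0$ and the coordinates have support $[-1,1]$ and positive mean. By Hoeffding's inequality, the neuron $\psi(-\sum_jx_j)$ vanishes w.h.p. on $e^{cd}$ samples. It can then be added to the teacher with any positive weight.

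## 4 Proofs

### Auxiliary Results

We use the following published facts.

**(A1)** [12] The variables $\langle v,X\rangle$ with $|v|=1$ are uniformly subgaussian. For a fixed subspace $E$ of dimension $r$,
$$\mathbb P\big(\big||\Pi_EX|^2-r\big|>r/2\big)\le2e^{-cr}.$$
A matrix with $n$ independent rows $\Pi_EX_i$ has operator norm at most $C(\sqrt n+\sqrt r+s)$ with probability at least $1-2e^{-s^2}$.

**(A2)** [13] Log-concavity is preserved by taking marginals and by conditioning on convex sets. An isotropic log-concave density on $\mathbb R^n$ is at most $C_n$ everywhere, with $C_1=1$. It is at least $c_n>0$ on the centered ball of radius $1/9$.

**(A3)** [14] For every non-zero seminorm, $\mathbb P(\|X\|\le s\,\mathbb E\|X\|)\le Cs$.

**(A4)** [12] Take a class of sets of VC dimension $V\ge1$ and $n\ge C_\eta V$ i.i.d. samples. With probability at least $1-2e^{-c_\eta n}$, all empirical frequencies are within $\eta$ of the true probabilities. We apply this to bounded Boolean combinations of halfspaces in a feature space of dimension $O(d)$, for which $V=O(d)$.

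**(A5)** The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [15]. A symmetric convex body $K\subset\mathbb R^d$ and its polar satisfy $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le(C/d)^d$ (Blaschke–Santaló, see [16]).

For a random vector $\xi$ with non-negative entries and $q\ge\kappa$, Jensen's inequality and repeated use of Minkowski's inequality give
$$\|(\mathbb E\xi_l)_l\|_g\le\mathbb E\|\xi\|_g,\qquad \big(\mathbb E\|\xi\|_g^q\big)^{1/q}\le\big\|\big((\mathbb E\xi_l^q)^{1/q}\big)_l\big\|_g. \tag{1}$$
These also hold for empirical averages. By (A1), it follows that for all $q\ge1$,
$$\mathbb E\,g^{1/\kappa}\ge cM(g)^{1/\kappa},\qquad cM(g)\le(\mathbb E\,g^q)^{1/q}\le C_qM(g). \tag{2}$$
In particular $M(f)\asymp1$, and $\widehat{\mathbb E}Y\le2$ w.h.p. when $N\ge d$.

The first lemma is a form of Kaykobad's criterion [17].

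**Lemma 4.1.** Let $G$ be a non-negative square matrix with positive diagonal, and let $Y\ge0$. Suppose that
$$\sum_{i\ne j}G_{ji}Y_i/G_{ii}\le Y_j\qquad\text{for all }j. \tag{3}$$
Then $Ga=Y$ has a solution with $0\le a_i\le Y_i/G_{ii}$.

*Proof.* The map $a\mapsto\big((Y_j-\sum_{i\ne j}G_{ji}a_i)/G_{jj}\big)_j$ sends the box $\prod_i[0,Y_i/G_{ii}]$ into itself. Apply Brouwer's theorem. ∎

**Lemma 4.2.** Draw $n\ge Cd$ independent points $x_i$ from a symmetric log-concave density on $\mathbb R^d$ with covariance $\Sigma$. W.h.p., every network satisfies
$$\big\|\big(\sqrt{v_l^T\Sigma v_l}\,\big)_l\big\|_g\le\frac Cn\sum_ig(x_i)^{1/\kappa}.$$
In particular, if $N\ge Cd$, then w.h.p. every interpolating student has $M(g)\le C$.

*Proof.* By (A2) and symmetry, the halfspace $\{\langle v,x\rangle\ge\frac14\sqrt{v^T\Sigma v}\}$ has probability at least $1/4$. By (A4), it contains at least $n/8$ of the points, simultaneously for all $v$. Thus $\frac1n\sum_i\varphi(\langle v,x_i\rangle)\ge\frac1{32}\sqrt{v^T\Sigma v}$. Now use the first inequality in (1). The last claim is the case $\Sigma=I$. ∎

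**Lemma 4.3.** Let $E$ be a fixed subspace of dimension at most $r$. With probability at least $1-2e^{-r}$, the following holds for all unit $v\in E$. For every $n\le N$, the $n$-th largest of the numbers $|\langle v,X_i\rangle|$ is at most $C\big(\sqrt{r/n}+\sqrt{\log(eN/n)}\big)$. Consequently, for every set $I$ of indices,
$$\sum_{i\in I}|\langle v,X_i\rangle|^\kappa\le C\big(r^{\kappa/2}+\sqrt{N|I|}\big). \tag{4}$$

*Proof.* Apply the operator norm bound in (A1) to each set of $n$ samples, with $s^2=r+2n\log(eN/n)$. There are at most $(eN/n)^n$ such sets, so the total failure probability is at most $2e^{-r}\sum_{n\ge1} e^{-n}$. Dividing the norm bound by $\sqrt n$ gives the first claim.

For (4), sum the $\kappa$-th powers over $n\le|I|$. Use $\sum_n n^{-\kappa/2}<\infty$ and $\log^{\kappa/2}(eN/n)\le C\sqrt{N/n}$. ∎

### 4.1 Proof of Theorem 3.1

Let $\tau=C_*Nd^{-\kappa/2}$, with $C_*$ chosen below, and let $S=\{i:Y_i\le\tau\}$. Since $f\asymp F$, taking $N/N_f$ small enough in terms of $C_*$ ensures that
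$$\mathbb P(f(X)\le\tau)\le d/N_f\le\min\{1/2,\ d/(4N)\}.$$
Thus $|S|\le d/2$ w.h.p.

**The neurons.** Let $v_i$ be the projection of $X_i$ onto the orthogonal complement of $\operatorname{span}\{X_j:j\in S,\ j\ne i\}$. This span is independent of $X_i$. Since $N\le4d^{\kappa/2}$, (A1) shows that w.h.p.
$$d/4\le|v_i|^2\le2d\qquad\text{for all }i.$$
Put $\theta_i=v_i/|v_i|$ and $G_{ji}=\psi(\langle\theta_i,X_j\rangle)$. Then $G_{ii}=|v_i|^\kappa\ge(d/4)^{\kappa/2}$.

**Verifying (3).** For $j\in S$, the left side of (3) is zero.

For $j\notin S$, condition on $S$ and on $(X_i)_{i\in S}$. The remaining samples are independent, and their density is at most twice that of $X$. So they obey the moment and tail bounds of $X$, up to a factor of two.

If $i\notin S$, then $v_i$ and $v_j$ are projections onto the same subspace. Hence
$$|\langle\theta_i,X_j\rangle|=|\langle X_i,\theta_j\rangle|\,\frac{|v_j|}{|v_i|}\le3|\langle X_i,\theta_j\rangle| .$$
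Given also $X_j$, the variables $Y_i|\langle X_i,\theta_j\rangle|^\kappa$ with $i\notin S\cup\{j\}$ are independent and have bounded fourth moments. Their sum exceeds $CN$ with probability $O(N^{-2})$. A union bound gives, w.h.p. for all $j\notin S$,
$$\sum_{i\notin S,\ i\ne j}G_{ji}Y_i/G_{ii}\le C'Nd^{-\kappa/2}.$$
The constant $C'$ does not depend on $C_*$. Choose $C_*=2C'$, so that this sum is at most $\tau/2$.

If $i\in S$, then $\theta_i$ is fixed by the conditioning. So w.h.p. $|\langle\theta_i,X_j\rangle|\le C\sqrt{\log d}$ for all $i\in S$ and $j\notin S$. As $\kappa>2$,
$$\sum_{i\in S}G_{ji}Y_i/G_{ii}\le C\tau\,d^{1-\kappa/2}(\log d)^{\kappa/2}\le\tau/2 .$$
Since $Y_j>\tau$, condition (3) holds.

**The student.** Lemma 4.1 gives an interpolating student $g=\sum_ia_i\psi(\langle\theta_i,\cdot\rangle)$ with
$$M(g)\le(4/d)^{\kappa/2}\sum_iY_i\le CNd^{-\kappa/2}\le CN/N_f .$$
The first claim follows from (2). The second follows from the triangle inequality and $\mathbb Ef^2\ge1$, once $c$ is small. ∎

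### 4.2 Proof of Theorem 3.2

Put $A=N/N_f$ and $t=N_fd^{-\kappa/2}$. By Lemma 4.2, we may assume that $M(g)\le C$ for every interpolating student.

**Step 1: small labels constrain most directions.** The law of $X$ given $F(X)\le t$ is symmetric and log-concave. Let $\Sigma$ be its covariance. Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $1/4$, and let $r=\dim E$. This subspace is deterministic.

If $r\ge1$, Markov's inequality shows that $|\Pi_EX|^2<r/2$ with conditional probability at least $1/2$. The conditioning event has probability $d/N_f$, so (A1) gives $d/(2N_f)\le2e^{-cr}$. Hence $r\le C\log d$.

W.h.p. at least $Ad/2$ samples satisfy $F(X_i)\le t$. Given their indices, they are independent draws from the conditional law, and their labels are at most $t$. Apply Lemma 4.2 to them, and write $u_l=\Pi_{E^\perp}v_l$. Since $v_l^T\Sigma v_l\ge|u_l|^2/4$, every interpolating student satisfies
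$$\|(|u_l|)_l\|_g^\kappa\le Ct. \tag{5}$$

**Step 2: truncation changes little.** Let $T=C\sqrt{\log(eA)}$ with $C$ large, and define
$$g_T(x)=\big\|\big(\min\{\varphi(\langle v_l,x\rangle),\,T|v_l|\}\big)_l\big\|_g^\kappa .$$
Apply Lemma 4.3 to $\mathbb R^d$, and to $E$ with the dimension bound $C\log d$. Since $N_f\ge d$, for every $v$ there are at most $N_f$ samples with $|\langle v,X_i\rangle|>T|v|$. On these samples, split $v=\Pi_Ev+u$ and apply (4) to each part. This gives
$$\widehat{\mathbb E}\big(|\langle v,X\rangle|-T|v|\big)_+^\kappa\le C\Big(|u|^\kappa\frac{d^{\kappa/2}}N+|v|^\kappa A^{-1/2}\Big), \tag{6}$$
where we used $(\log d)^{\kappa/2}/N\le C/A$.

We have $td^{\kappa/2}/N=1/A$. So the triangle inequality for $\|\cdot\|_g$, together with (1), (5) and (6), yields
$$\Big(\widehat{\mathbb E}\big(g^{1/\kappa}-g_T^{1/\kappa}\big)^\kappa\Big)^{1/\kappa}\le CA^{-1/(2\kappa)} .$$
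The same bound holds for $\mathbb E$, by (1) and the subgaussian tail. Also $0\le g-g_T\le\kappa g^{1-1/\kappa}(g^{1/\kappa}-g_T^{1/\kappa})$, and both $\widehat{\mathbb E}g=\widehat{\mathbb E}Y$ and $\mathbb Eg$ are bounded. Hölder's inequality gives
$$\widehat{\mathbb E}(g-g_T)+\mathbb E(g-g_T)\le CA^{-1/(2\kappa)}. \tag{7}$$
This holds for every interpolating student, including $f$ itself.

**Step 3: truncated networks generalize.** By the contraction inequality [12], the class $\{\min(\varphi(\langle v,\cdot\rangle),T):|v|=1\}$ has Rademacher complexity at most $C\sqrt{d/N}$.

The truncated networks of mass at most one lie in the class obtained from it by $L$ rounds of taking $k$-th powers and then convex hulls with $0$. In round $p$, the power map is applied to values in $[0,T^{k^{p-1}}]$, where its Lipschitz constant is $kT^{k^p-k^{p-1}}$. So the resulting Rademacher complexity is at most $CT^\kappa\sqrt{d/N}$.

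Symmetrization, one more contraction and the bounded differences inequality now show that w.h.p., for all $g$ with $M(g)\le C$,
$$\mathbb E|g_T-f_T|\le\widehat{\mathbb E}|g_T-f_T|+CT^\kappa A^{-1/2}.$$
For an interpolating student, combining this with (7) gives $\mathbb E|g-f|\le CA^{-1/(2\kappa)}$. By Hölder's inequality and (2),
$$\mathcal L(g)\le(\mathbb E|g-f|)^{3/4}\,(\mathbb E|g-f|^5)^{1/4}\le CA^{-1/(3\kappa)}. \qquad∎$$

### 4.3 Proof of Proposition 3.3

(a) By (2), $\mathbb EF^{1/\kappa}\ge c$, so (A3) gives $\mathbb P(F\le t)\le Ct^{1/\kappa}$. Hence $d\le CN_f^{1+1/\kappa}d^{-1/2}$, which is the claim.

(b) Here $F(x)\asymp|Ux|^\kappa$, and $UX$ is isotropic and log-concave on $\mathbb R^m$. By (A2), $\mathbb P(F\le t)\asymp t^{m/\kappa}$ for $t\le4$. Hence $N_f^{1+m/\kappa}\asymp d^{1+m/2}$.

(c) Here $F=2f$, and $f(X)$ is an average of $d$ i.i.d. non-negative variables with mean one and bounded variance. Thus $\mathbb P(F\le1)\le e^{-cd}$, which forces $N_f\ge d^{\kappa/2}$ for large $d$. ∎

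In the remaining proofs, write $\gamma=\gamma_m$, $Z_i=UX_i$ and $\delta=d^{(1-\gamma)/m}$. Then $\delta\to0$, and
$$d^\gamma\delta^m=d,\qquad(\delta\sqrt d)^\kappa=d^\gamma. \tag{8}$$

### 4.4 Proof of Theorem 3.4

We perturb a neuron that lies below the teacher. We may assume $d\le N\le c\,d^\gamma$ with $c\le1$ small.

Let $w_1,\dots,w_n$ be the teacher's first-layer vectors, and put $\bar w=\frac1{2n}\sum_lw_l$. These vectors span the row space of $U$. So, for a constant $b>0$,
$$f(x)^{1/\kappa}\ge\frac1n\sum_l\langle w_l,x\rangle_+=\langle\bar w,x\rangle+\frac1{2n}\sum_l|\langle w_l,x\rangle|\ge\langle\bar w,x\rangle+b|Ux|. \tag{9}$$

**A large set of admissible perturbations.** For each $i$, define the symmetric convex body
$$K_i=\big\{q\in[-1,1]^d:\ |\langle q,X_j\rangle|\le|X_j||Z_j|/\delta\ \text{ for all }j\ne i\big\}.$$
It is independent of $X_i$. Let $\chi(s)=-\log\mathbb P(|\xi|\le s)$, where $\xi$ is standard normal. Lebesgue measure dominates Gaussian measure, so (A5) gives
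$$\operatorname{vol}(K_i)\ge\exp\Big(-d\chi(1)-\sum_{j\le N}\chi(|Z_j|/\delta)\Big).$$
The density of $Z_j$ is bounded, and both $\chi(|z|)$ and its square are integrable on $\mathbb R^m$. So the sum has mean and variance at most $CN\delta^m\le Cd$. Therefore w.h.p. $\operatorname{vol}(K_i)\ge e^{-Cd}$ for all $i$.

Condition on a body $K_i$ satisfying this bound. By (A5), $\operatorname{vol}(K_i^\circ)\le(C/d)^d$. The density of $X_i$ is at most one, so for a small constant $c_0$,
$$\mathbb P(X_i\in c_0d\,K_i^\circ\mid K_i)\le(c_0C)^d\le2^{-d}.$$
Hence w.h.p., for every $i$, there is $q_i\in K_i$ with $\langle q_i,X_i\rangle\ge c_0d$.

**The student.** Put $v_i=\bar w+b\delta\,q_i/\sqrt{2d}$ and $G_{ji}=\langle v_i,X_j\rangle_+^\kappa$. Then $|v_i|\le C$. W.h.p. all samples satisfy $|X_j|^2\le2d$ and $|\langle\bar w,X_j\rangle|\le C\sqrt{\log d}$.

For $j\ne i$, the definition of $K_i$ and (9) give $G_{ji}\le Y_j$. By (8),
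$$G_{ii}\ge\big(c\,\delta\sqrt d-C\sqrt{\log d}\big)^\kappa\ge c\,d^\gamma .$$
Thus $\sum_iY_i/G_{ii}\le CN/d^\gamma\le1$, and (3) follows. Lemma 4.1 gives an interpolating student of mass at most $CN/d^\gamma\le CN/N_f$. We conclude as in Section 4.1. ∎

### 4.5 Proof of Theorem 3.5

Let $W$ be the row space of $U$, identified with $\mathbb R^m$. Write $x=z+y$ with $z\in W$ and $y\perp W$. For a polynomial $h$, define the remainder
$$R_h(x)=h(x)-h(z)-\langle\nabla h(z),y\rangle .$$
Networks are convex, so their remainders are non-negative.

Call a non-constant polynomial $\lambda$ *elementary* if it is homogeneous in $z$ and is either independent of $y$ or linear in $y$. Thus $\lambda=\sum_\mu c_\mu z^\mu$, or $\lambda=\sum_\mu z^\mu\langle b_\mu,y\rangle$ with $b_\mu\perp W$. Let $\|\lambda\|$ be the Euclidean norm of its coefficients.

An *atom* is a product $Q=\prod_j\lambda_j^2$ of squares of elementary polynomials, at least one of which depends on $y$. Write $r(Q)\ge2$ for its degree in $y$, and put $\|Q\|=\prod_j\|\lambda_j\|^2$.

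**Lemma 4.4.** For every $h\in\mathcal N_p$ with $p\le L$, there are finitely many atoms $Q$ of total degree $k^p$ such that $R_h\asymp\sum_Q Q$ pointwise. The constants depend only on $k$ and $p$.

*Proof.* Since $k$ is even, for all real $s,t$,
$$B(s,t):=(s+t)^k-s^k-ks^{k-1}t=k(k-1)t^2\int_0^1(1-u)(s+ut)^{k-2}du\asymp s^{k-2}t^2+t^k .$$
The remainder is additive in $h$, and the remainder of $\langle v,x\rangle^k$ is $B(\langle v,z\rangle,\langle v,y\rangle)$. This settles $p=1$.

For the induction step it suffices to pass from $h$ to $h^k$. Put $s=h(z)\ge0$, $\lambda=\langle\nabla h(z),y\rangle$, $R=R_h$ and $t=\lambda+R$. Then $R_{h^k}=ks^{k-1}R+B(s,t)$. We claim that
$$R_{h^k}\asymp s^{k-1}R+R^k+s^{k-2}\lambda^2+\lambda^k. \tag{10}$$
The upper bound follows from
$$s^{k-2}R^2\le s^{k-1}R+R^k. \tag{11}$$

For the lower bound, recall that $h$ is a power of a seminorm. By convexity and the triangle inequality,
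$$-\lambda\le h(z-y)=h(2z-x)\le C\big(h(z)+h(x)\big)\le C(s+|t|).$$
So $R=t-\lambda\le C(s+|t|)$. If $|t|\le s$, then $R^k\le Cs^{k-1}R$. Otherwise $R^k\le Ct^k$. In both cases $R^k\le CR_{h^k}$. The last two terms of (10) are then bounded using $\lambda=t-R$ and (11). This proves (10).

Finally, $\lambda$ is elementary or zero, and $s$ is a sum of products of squares of linear forms in $z$. Substitute the induction hypothesis for $R$ in (10) and expand. ∎

Let $S=\{i:|Z_i|\le\delta\}$ and $H=(1+d^{\kappa/2}/N)^{1/\kappa}$.

**Lemma 4.5.** There is a constant $\eta>0$ such that the following holds w.h.p. when $N\ge Cd^\gamma$. For all atoms $Q$ of total degree $\kappa$, all elementary $\lambda$ of degree $\kappa-1$ in $z$ and degree one in $y$, and all forms $D$ of degree $\kappa$ in $z$:

(i) $Q(X_i)\ge c\,\delta^{\kappa-r(Q)}\|Q\|$ for at least $2\eta|S|$ indices $i\in S$.

(ii) $\lambda(X_i)\le-c\,\delta^{\kappa-1}\|\lambda\|$ for some $i\in S$.

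(iii) $|\lambda(X_i)|\le C\delta^{\kappa-1}\|\lambda\|$ for all but $\eta|S|$ indices $i\in S$.

(iv) $\widehat{\mathbb E}|D|\ge c\|D\|$, $\ \widehat{\mathbb E}|\lambda|\le CH\|\lambda\|$ and $\ \widehat{\mathbb E}Q\le CH^{r(Q)}\|Q\|$.

*Proof.* Let $\nu$ be the law of $X$ given $|z|\le\delta$. By (A2), this event has probability $\asymp\delta^m$. By (8), w.h.p. $|S|\ge c(N/d^\gamma)d$. Given $S$, its samples are independent with law $\nu$, so (A4) applies to them with any fixed accuracy.

An atom $Q$, or a polynomial $\lambda$, depends on $y$ only through its projection onto a subspace $V\subset W^\perp$ of fixed dimension $J=J(m,\kappa)$. The vector $(UX,\Pi_VX)$ is isotropic and log-concave. So by (A2), the density of $(z/\delta,\Pi_Vy)$ under $\nu$ is at least $c$ on
$$\Omega=\{(z',y')\in\mathbb R^m\times\mathbb R^J:\ |z'|\le1,\ |y'|\le1/10\}.$$

*Part (i).* Normalize the factors $\lambda_j$ of $Q$ to have norm one. As polynomials on $\mathbb R^m\times\mathbb R^J$, they range over a compact family of tuples of non-zero polynomials. By compactness, $\min_j|\lambda_j|\ge c$ on some ball of radius $c$ inside $\Omega$. Let $a_j$ be the degree of $\lambda_j$ in $z$. Then the event that $|\lambda_j|\ge c\delta^{a_j}$ for all $j$ has $\nu$-probability at least a constant, which we call $3\eta$. Each $\lambda_j$ lies in a linear space of dimension $O(d)$, so (A4) gives (i).

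*Part (ii).* The same argument applies, since $\lambda$ is odd in $y$ and $\Omega$ is symmetric in $y'$.

*Part (iii).* For a unit vector $u\perp W$, the law of $\langle u,X\rangle$ under $\nu$ is symmetric and log-concave, with density at least $c$ near zero. By (A2), its variance is at most $1/c^2$. Hence $\mathbb E_\nu|\lambda|\le C\delta^{\kappa-1}\|\lambda\|$. Markov's inequality and (A4) give (iii).

*Part (iv).* By compactness and (A2), $\mathbb P(|D|\ge c\|D\|)\ge c$, and (A4) gives the first bound. W.h.p. $\widehat{\mathbb E}|Z|^\kappa\le C$, and (4) gives $(\widehat{\mathbb E}|\langle u,X\rangle|^\kappa)^{1/\kappa}\le CH|u|$ for all $u$. An elementary polynomial of degree $a$ in $z$ is bounded in absolute value by $|z|^a\sum_\mu|c_\mu|$ or by $|z|^a\sum_\mu|\langle b_\mu,x\rangle|$. Hölder's inequality with $\kappa$ factors gives the other two bounds. ∎

*Proof of Theorem 3.5.* Let $g$ be an interpolating student. Put
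$$D(z)=f(z)-g(z),\qquad\lambda(x)=-\langle\nabla g(z),y\rangle .$$
Since $f(x)=f(z)$, interpolation says that
$$D(Z_i)+\lambda(X_i)=R_g(X_i)\ge0\qquad\text{for all }i. \tag{12}$$

On $S$ we have $|D(Z_i)|\le C\delta^\kappa\|D\|$. Evaluating (12) at the sample provided by (ii) gives
$$\|\lambda\|\le C\delta\|D\|. \tag{13}$$
By (iii), it follows that $R_g(X_i)\le C\delta^\kappa\|D\|$ on a subset $S'\subset S$ of size at least $(1-\eta)|S|$.

Write $R_g\asymp\sum_QQ$ as in Lemma 4.4. Each atom obeys the bound in (i) on at least $\eta|S|$ points of $S'$. Summing over $S'$ therefore gives
$$\sum_Q\delta^{-r(Q)}\|Q\|\le C\|D\|. \tag{14}$$

By (8), $(\delta H)^\kappa=\delta^\kappa+d^\gamma/N$. So $\delta H$ is below any prescribed constant once $d$ and $N/d^\gamma$ are large. Now use (12) on the whole sample, together with (iv), (13) and (14):
$$c\|D\|\le\widehat{\mathbb E}|D|\le\widehat{\mathbb E}|\lambda|+\widehat{\mathbb E}R_g\le C\delta H\|D\|+C\sum_Q(\delta H)^{r(Q)}\delta^{-r(Q)}\|Q\|\le C\delta H\|D\| .$$
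This forces $D=0$. Then (13) and (14) give $\lambda=0$ and $R_g=0$ identically. Hence $g(x)=g(z)=f(z)=f(x)$ for all $x$. ∎
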